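\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The RL Perceptron Equations: A Short Proof for Every Reward Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The RL perceptron of Patel, Lee, Sarao Mannelli, Goldt and Saxe reduces policy learning in dimension $D$ to two ordinary differential equations (ODEs). Its original derivation is heuristic. General limit theorems can justify it, but only after the dynamics have been confined to a region where the drift is Lipschitz. Here we give a short, self-contained proof in which the random dynamics are never confined. Completing a square keeps the ODE solution away from the singularities of the drift, and the concavity of the sine compares that solution with an arbitrary student. The proof covers every reward protocol and gives a mean-square error of order $1/D$, uniformly on bounded time intervals. A brief extension proves self-averaging from zero initial weights, which Reents and Urbanczik had observed numerically for the classical perceptron.
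\end{abstract}

\maketitle

\section{Introduction}

Solvable models explain how a neural network learns by replacing its many weights with a few order parameters. For online supervised learning, the deterministic equations obeyed by these quantities in high dimensions have been studied since the 1990s~\cite{kinzel,saad,biehl}. Patel \emph{et al.}~\cite{patel} brought this method to reinforcement learning (RL). In their RL perceptron, a student makes a sequence of binary decisions and is rewarded according to how they compare with those of a teacher. Their central result is a pair of ODEs for the teacher--student overlap and the squared norm of the student. Related equations have since been used for multistage training~\cite{pipelines} and recurrent networks~\cite{maoutsa}.

The derivation in Ref.~\cite{patel} averages over a long window of episodes and assumes that they are weakly correlated. Its authors describe it as heuristic and expect that existing limit theorems can make it rigorous. The obstacle is the sign nonlinearity. In general it makes the drift non-Lipschitz where the student is collinear with the teacher, and discontinuous where the student vanishes.

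The \textbf{goal} of this paper is a complete proof of these ODEs that is shorter than an appeal to the general theory, once the proof of that theory and the verification of its hypotheses are counted.

The \textbf{approach} is to put all regularity requirements on the deterministic solution. We bound the difference between the drifts at two states by a multiple of their distance, with a factor that stays finite provided \emph{one} of the two states is nonsingular. The random student may then be anywhere, and we never have to ask whether it is near the ODE solution or near a singularity.

\subsection{Main results}

Theorem~\ref{thm:main} in Sec.~\ref{sec:ode} establishes the ODEs of Ref.~\cite{patel} for an arbitrary reward. It includes a closed form for the drift, global existence and uniqueness, and a finite-$D$ error bound. The whole proof is in Appendix~\ref{app:proof}. The explicit equations for individual protocols follow by substitution (Sec.~\ref{sec:protocols}). Section~\ref{sec:degenerate}, which the theorem does not rely on, shows that its condition on the initial state cannot be dropped and treats zero initial weights.

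\subsection{Further related work}

\textbf{Self-averaging in online learning.}\quad We know of no published proof specific to the RL perceptron. The shortest rigorous route we know, and the closest earlier work, is the theorem of Reents and Urbanczik~\cite{reents}. They assume a solution of the ODE with a neighbourhood on which the drift is Lipschitz. They split the mean-square error according to whether the process is near this solution, control the far part by Chebyshev's inequality, bound the discretisation error of the ODE, and solve a nonlinear recursion. To apply their theorem here, one must also compute the drift, bound the increments, and show that the solution avoids the singularities.

We do these three model-specific tasks directly, the last by the one-line inequality~\eqref{eq:barrier}. The comparison~\eqref{eq:compare} then makes the neighbourhood, the splitting, the discretisation estimate and the nonlinear recursion unnecessary. The conclusion is also stronger: the supremum over time is inside the expectation, and the initial state may be one where the Lipschitz hypothesis fails.

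\textbf{Limit theorems for stochastic gradient descent.}\quad Reference~\cite{patel} points to the methods of Refs.~\cite{goldt,veiga,arnaboldi}. The theorem of Veiga \emph{et al.}~\cite{veiga} assumes a Lipschitz activation and a Lipschitz drift. Those authors already note that, for rectified linear units, the second condition fails at degenerate overlap matrices. Ben Arous, Gheissari and Jagannath~\cite{benarous} treat locally Lipschitz drifts, and diffusive limits as well, through localisation and a martingale problem. These results cover architectures that ours does not.

\textbf{Borrowed tools.}\quad Writing a Markov chain as an integral equation with a small martingale error and applying Gr\"onwall's inequality is the classical method of Kurtz~\cite{kurtz}; see Darling and Norris~\cite{darling} and the short account by Warnke~\cite{warnke}. We use it without its usual exit times. Our Gaussian average is a vector form of the sign identities in Appendix~C of Ref.~\cite{patel}, applied once to a general reward. No result of any of these papers is assumed below.

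\section{Setup and learning rule}

Fix an episode length $T$, a learning rate $\eta$ and a dimension $D>T$. The teacher is a vector $\bw^*\in\mathbb R^D$ with $|\bw^*|^2=D$. In each episode the student $\bw$ sees fresh independent observations $\bx_1,\dots,\bx_T\sim\mathcal N(0,I_D)$. The fields and decisions are
\[
\lambda_t=\frac{\bw\cdot\bx_t}{\sqrt D},\qquad
\nu_t=\frac{\bw^*\cdot\bx_t}{\sqrt D},\qquad
y_t=\sgn\lambda_t,\qquad y_t^*=\sgn\nu_t .
\]
The return $G_t$ is any real function of $(y_{1:T},y^*_{1:T})$ that does not depend on $D$. This includes every reward condition, penalty and discount factor of Ref.~\cite{patel}. After episode $\mu$ the student becomes
\begin{equation}\label{eq:update}
\bw^{\mu+1}=\bw^\mu+\frac1{\sqrt D}\sum_{t=1}^Tc_t\bx_t,
\qquad c_t=\frac\eta T\,y_tG_t .
\end{equation}
There are finitely many sign patterns, so the $c_t$ are bounded independently of $D$.

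The initial vector $\bw^0\ne0$ may be random, and is independent of the observations. Almost surely the student never vanishes, since $\bw^{\mu+1}=0$ would place $\bw^\mu$ in the span of $T<D$ fresh Gaussian vectors. We write $\langle\cdot\rangle$ for the average over one episode at fixed $\bw$, and $\E$ for the full expectation.

\section{Theoretical Results}

We first state the limit theorem, then specialise it to the reward protocols of Ref.~\cite{patel}, and finally discuss the initial states that it leaves out.

\subsection{The order parameters follow the ODEs for every reward}\label{sec:ode}

The order parameters are $R=\bw\cdot\bw^*/D$ and $Q=|\bw|^2/D$. The state $m=(R,Q)$ lies in $\Omega=\{Q>0,\ R^2\le Q\}$, and $m^\mu$ denotes the state of $\bw^\mu$. With $\varphi\in[0,\pi]$ the angle between student and teacher, put
\[
\rho=\frac R{\sqrt Q}=\cos\varphi,\qquad P=1-\frac\varphi\pi,\qquad U=Q-R^2=Q\sin^2\varphi .
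\]
A uniformly oriented hyperplane separates $\bw$ from $\bw^*$ with probability $\varphi/\pi$. Thus $P$ is the probability of a correct decision, and $\epsilon_g=\varphi/\pi$ is the generalisation error.

The pairs $(\nu_t,\lambda_t)$ are independent centred Gaussians with $\langle\nu_t^2\rangle=1$, $\langle\nu_t\lambda_t\rangle=R$ and $\langle\lambda_t^2\rangle=Q$. The ODEs of Ref.~\cite{patel} are $dm/d\alpha=F(m)$, where $F=(F_R,F_Q)$ is given by
\begin{equation}\label{eq:ode}
F_R=\frac\eta T\Big\langle\sum_t\sgn(\lambda_t)\nu_tG_t\Big\rangle,\qquad
F_Q=\frac{2\eta}T\Big\langle\sum_t\sgn(\lambda_t)\lambda_tG_t\Big\rangle
+\frac{\eta^2}{T^2}\Big\langle\sum_tG_t^2\Big\rangle .
\end{equation}
The reward will enter only through
\begin{equation}\label{eq:gh}
g_\pm=\frac\eta T\sum_t\big\langle G_t\,\big|\,y_ty_t^*=\pm1\big\rangle,
\qquad h=\frac{\eta^2}{T^2}\sum_t\langle G_t^2\rangle .
\end{equation}
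The conditional average is taken by setting $(y_t,y_t^*)=(\sigma,\pm\sigma)$ for a fair sign $\sigma$ and averaging over $\sigma$ and the other steps. This makes sense also when $P$ is $0$ or $1$.

\begin{theorem}\label{thm:main}
\emph{(a)} The quantities $g_+$, $g_-$ and $h$ are polynomials in $P$, and
\begin{equation}\label{eq:closed}
F_R=\frac{(1+\rho)g_+-(1-\rho)g_-}{\sqrt{2\pi}},\qquad
F_Q=\sqrt{\frac{2Q}\pi}\,\big[(1+\rho)g_++(1-\rho)g_-\big]+h .
\end{equation}
\emph{(b)} Let $\bar m_0\in\Omega$ be a state at which $U>0$ or $h>0$. The equation $d\bar m/d\alpha=F(\bar m)$ has a unique solution $\bar m:[0,\infty)\to\Omega$ with $\bar m(0)=\bar m_0$. For every $A>0$ there is a constant $C=C(A,T,\eta,G,\bar m_0)$ such that, for all $D>T$,
\begin{equation}\label{eq:bound}
\E\sup_{0\le\alpha\le A}\big|m^{\lfloor\alpha D\rfloor}-\bar m(\alpha)\big|^2
\le C\Big(\E|m^0-\bar m_0|^2+\frac1D\Big).
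\end{equation}
If $U>0$ at $\bar m_0$, the same bound holds with the error in $\epsilon_g$ on the left.
\end{theorem}

For the usual initialisation $\bw^0\sim\mathcal N(0,qI_D)$ with $q>0$, take $\bar m_0=(0,q)$. Then $\E|m^0-\bar m_0|^2=(q+2q^2)/D$, so the right side of Eq.~\eqref{eq:bound} is $O(1/D)$.

\subsection{Learning protocols}\label{sec:protocols}

Evaluating Eq.~\eqref{eq:gh} requires only counting, because the decisions are independently correct with probability $P$. Let $J_k$ be the indicator that the first $k$ decisions are correct.

\textbf{All correct, with a penalty:} Here $\eta G_t=\eta_1J_T-\eta_2(1-J_T)$. Hence $g_+=(\eta_1+\eta_2)P^{T-1}-\eta_2$, $g_-=-\eta_2$ and $h=[\eta_1^2P^T+\eta_2^2(1-P^T)]/T$. Equation~\eqref{eq:closed} becomes
\begin{align*}
\frac{dR}{d\alpha}&=\frac{\eta_1+\eta_2}{\sqrt{2\pi}}(1+\rho)P^{T-1}-\eta_2\sqrt{\frac2\pi}\,\rho,\\
\frac{dQ}{d\alpha}&=\sqrt{\frac{2Q}\pi}\Big[(\eta_1+\eta_2)(1+\rho)P^{T-1}-2\eta_2\Big]
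+\frac{(\eta_1^2-\eta_2^2)P^T+\eta_2^2}T ,
\end{align*}
which are the explicit equations in the main text of Ref.~\cite{patel}.

\textbf{At least $n$ correct:} Let $\eta G_t=\eta_1$ if at least $n$ decisions are correct, and $0$ otherwise. With $B_k=\Pr\{\mathrm{Bin}(T-1,P)\ge k\}$,
\[
g_+=\eta_1B_{n-1},\qquad g_-=\eta_1B_n,\qquad h=\frac{\eta_1^2}T\big[PB_{n-1}+(1-P)B_n\big].
\]

\textbf{Subtask:} For $\eta G_t=\eta_1J_T+\beta\,\I(t\le T_0)J_{T_0}$ with $1\le T_0<T$,
\[
g_+=\eta_1P^{T-1}+\frac{\beta T_0}TP^{T_0-1},\qquad g_-=0,\qquad
h=\frac{\eta_1^2P^T}T+\frac{T_0}{T^2}\big(2\eta_1\beta P^T+\beta^2P^{T_0}\big).
\]

\textbf{Dense:} For $\eta G_t=\eta_1J_T+\beta\sum_{s\ge t}\I(y_s=y_s^*)$, we get $g_-=\beta(T-1)P/2$, $g_+=g_-+\beta+\eta_1P^{T-1}$ and
\[
h=\big[\eta_1^2+(T+1)\eta_1\beta\big]\frac{P^T}T+\beta^2(T+1)\Big[\frac12+\frac{(T-1)P}3\Big]\frac PT .
\]

These formulas reveal two misprints in the equations for $Q$ in Appendix~C of the arXiv version of Ref.~\cite{patel}. For at least $n$ correct decisions, the term containing $1-\rho$ should have a plus sign. For dense rewards, $2\beta(T-1)P$ should be $\beta(T-1)P$. The general equations~\eqref{eq:ode} are unaffected.

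\subsection{Degenerate initial states}\label{sec:degenerate}

\textbf{Frozen students:} The only states of $\Omega$ omitted from Theorem~\ref{thm:main}(b) have $U=h=0$. There every $c_t$ vanishes almost surely, so $F=0$. A student started exactly at such a state never moves, and therefore follows a solution of the ODEs with no error at all. What can fail is stability. Appendix~\ref{app:degenerate} shows that initial states with the same frozen limit can have different limiting behaviour, so the hypothesis cannot be removed from Eq.~\eqref{eq:bound}.

\textbf{Zero weights:} At $\bw=0$ neither the decisions nor the ODEs are defined. In that state we allow any fixed rule for choosing bounded coefficients $c_t$ that are not all zero with a positive probability independent of $D$. Choosing the $y_t$ by fair coins is one such rule when $\eta G\not\equiv0$.

\begin{proposition}\label{prop:zero}
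Suppose that $\eta G\not\equiv0$ and $\bw^0=0$. There is a continuous path $\bar m$ with $\bar m(0)=0$, solving the ODEs for $\alpha>0$, such that for every $A>0$ the error $S_D=\sup_{\alpha\le A}|m^{\lfloor\alpha D\rfloor}-\bar m(\alpha)|$ satisfies $\E S_D^2\to0$. Moreover, $\sqrt D\,S_D$ is bounded in probability.
\end{proposition}

The case $T=1$, $\eta_1=0<\eta_2$ is the classical perceptron rule with constant learning rate. Reents and Urbanczik~\cite{reents} single out its zero initialisation as lying outside their theorem, and report that simulations indicate self-averaging for Gaussian inputs. Proposition~\ref{prop:zero}, proved in Appendix~\ref{app:degenerate}, confirms this.

\section{Concluding perspectives}

The singularities of the RL perceptron need no probabilistic treatment. Whatever the reward, the ODE can shrink the component of the student orthogonal to the teacher at most exponentially fast. A lower bound on this one deterministic quantity controls the comparison with every possible student.

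We have treated the update~\eqref{eq:update} with fixed $T$ and $\eta$ over $O(D)$ episodes. Spherically normalised updates and state-dependent schedules are variants that we have not addressed. Escape from suboptimal fixed points, which Ref.~\cite{patel} observes in finite-size simulations, calls for estimates on longer time scales.

\appendix

\section{Derivations}\label{app:proof}

This appendix proves Theorem~\ref{thm:main}. A bar marks a quantity evaluated on $\bar m$. The constant $C$ may change from line to line and depends only on $A,T,\eta,G,\bar m_0$. We use three textbook facts.
\begin{itemize}
\item \emph{Peano.} A continuous vector field on an open set has, from each point, a $C^1$ solution that either exists for all positive times or leaves every compact subset in finite time.
\item \emph{Doob.} A square-integrable martingale satisfies $\E\max_{k\le n}|M_k|^2\le4\E|M_n|^2$.
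\item \emph{Gr\"onwall.} If $f\ge0$ is bounded and measurable, $L\ge0$ is integrable, and $f(\alpha)\le B+\int_0^\alpha Lf$ on $[0,A]$, then $f\le B\exp\int_0^AL$.
\end{itemize}

\textbf{Computing the drift:} Let $\hw$ and $\hw^*$ be the unit vectors along student and teacher. For one observation, $\langle\bx y\rangle=\sqrt{2/\pi}\,\hw$ and $\langle\bx y^*\rangle=\sqrt{2/\pi}\,\hw^*$, while $\langle\bx\rangle=\langle\bx yy^*\rangle=0$ by the symmetry $\bx\mapsto-\bx$. For signs $\sigma,\sigma^*$, expanding $\I(y=\sigma,y^*=\sigma^*)=\frac14(1+\sigma y)(1+\sigma^*y^*)$ gives
\[
\big\langle y\,\bx\,\I(y=\sigma,y^*=\sigma^*)\big\rangle=\frac{\hw+\sigma\sigma^*\hw^*}{2\sqrt{2\pi}} .
\]
Step $t$ is independent of the other steps. Summing over the four values of $(y_t,y_t^*)$ and then over $t$, we obtain
\[
\Big\langle\sum_tc_t\bx_t\Big\rangle=\frac{g_+(\hw+\hw^*)+g_-(\hw-\hw^*)}{\sqrt{2\pi}} .
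\]
Its inner products with $\hw^*$ and $2\sqrt Q\,\hw$ are $F_R$ and $F_Q-h$, which proves Eq.~\eqref{eq:closed}. Each value of $(y_s,y_s^*)$ has probability $P/2$ or $(1-P)/2$, so $g_\pm$ and $h$ are polynomials in $P$. This proves (a). In particular,
\begin{equation}\label{eq:form}
F(m)=a(\varphi)+\sqrt Q\,b(\varphi)\qquad\text{with smooth }a,b:[0,\pi]\to\mathbb R^2 .
\end{equation}

\textbf{Completing the square:} Since $\langle(\lambda_t-R\nu_t)^2\rangle=U$, the rate of change of $U$ under the ODEs satisfies, everywhere on $\Omega$,
\begin{equation}\label{eq:barrier}
\frac{dU}{d\alpha}=F_Q-2RF_R=\sum_t\big\langle c_t^2+2c_t(\lambda_t-R\nu_t)\big\rangle
=\sum_t\big\langle(c_t+\lambda_t-R\nu_t)^2\big\rangle-TU\ \ge\ -TU .
\end{equation}
Where $U=0$ we have $\lambda_t=R\nu_t$ almost surely, and this rate equals $h$.

Extend $F$ continuously to the half-plane $Q>0$ by clipping $\rho$ to $[-1,1]$, and let $\bar m$ be a solution from $\bar m_0$ given by Peano's theorem. By hypothesis, either $\bar U(0)>0$, or $\bar U(0)=0$ and $\bar U'(0)>0$. In both cases $\bar U(\alpha)\ge\alpha/C$ on an initial interval. From then on, Eq.~\eqref{eq:barrier} makes $e^{T\alpha}\bar U$ nondecreasing, so $\bar m$ stays in $\Omega$. In finite time it can neither approach $Q=0$, because $\bar Q\ge\bar U$, nor diverge, because $|F|\le C(1+\sqrt Q)$. The solution is therefore global, and
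\begin{equation}\label{eq:apriori}
\bar U(\alpha)\ge\alpha/C,\qquad 1/C\le\bar Q(\alpha)\le C\qquad(0\le\alpha\le A).
\end{equation}

\textbf{Comparing drifts:} Let $m\in\Omega$ be arbitrary, and let $\bar m=\bar m(\alpha)$ with $0<\alpha\le A$. The sine is concave and nonnegative on $[0,\pi]$, so the area under it between $\varphi$ and $\bar\varphi$ is at least that of a triangle of height $\sin\bar\varphi$. That is, $\frac12|\varphi-\bar\varphi|\sin\bar\varphi\le|\rho-\bar\rho|$. Multiplying by $\bar Q^{1/2}$ and using $R=\rho\,Q^{1/2}$,
\begin{equation}\label{eq:angle}
\tfrac12\,\bar U^{1/2}|\varphi-\bar\varphi|\le|\rho\,\bar Q^{1/2}-\bar R|
\le|R-\bar R|+|\rho|\,|Q^{1/2}-\bar Q^{1/2}| .
\end{equation}
Equation~\eqref{eq:form} and $\bar Q\le C$ give $|F(m)-F(\bar m)|\le C|\varphi-\bar\varphi|+C|Q^{1/2}-\bar Q^{1/2}|$. Since $|Q^{1/2}-\bar Q^{1/2}|\le|Q-\bar Q|/\bar Q^{1/2}$ and $\bar Q\ge\bar U$, it follows that
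\begin{equation}\label{eq:compare}
|F(m)-F(\bar m)|\le\frac C{\bar U^{1/2}}\Big(1+\frac{|\rho|}{\bar Q^{1/2}}\Big)|m-\bar m|
\le\frac C{\sqrt\alpha}\,|m-\bar m| .
\end{equation}
The last step uses Eq.~\eqref{eq:apriori} and $|\rho|\le1$. No restriction has been placed on $m$.

\textbf{Bounding the noise:} Taking the inner product of Eq.~\eqref{eq:update} with $\bw^*$ and with itself gives the exact identity $D(m^{\mu+1}-m^\mu)=X^\mu+(0,\varepsilon^\mu)$, where
\[
X=\sum_t\big(c_t\nu_t,\ 2c_t\lambda_t+c_t^2\big),\qquad
\varepsilon=\sum_{s,t}c_sc_t\Big(\frac{\bx_s\cdot\bx_t}D-\delta_{st}\Big).
\]
By definition $\langle X\rangle=F(m)$. The $c_t$ are bounded, and each bracket in $\varepsilon$ has mean square at most $2/D$. Hence, however the $c_t$ depend on the observations,
\[
\langle|X|^2\rangle\le C(1+Q),\qquad\langle\varepsilon^2\rangle\le C/D .
\]
We may assume that $\Delta_0^2=\E|m^0-\bar m_0|^2$ is finite. The bounds above give $1+\E Q^{\mu+1}\le(1+C/D)(1+\E Q^\mu)$, so $\E Q^\mu\le C(1+\Delta_0^2)$ for $\mu\le AD$.

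Put $n=\lfloor\alpha D\rfloor$ and $m_D(\alpha)=m^n$. Summing the increments gives
\begin{equation}\label{eq:integral}
m_D(\alpha)=m^0+\int_0^\alpha F(m_D(s))\,ds+N(\alpha),
\end{equation}
where
\[
N(\alpha)=\frac1D\sum_{\mu<n}\big[X^\mu-F(m^\mu)\big]+\frac1D\sum_{\mu<n}(0,\varepsilon^\mu)-\Big(\alpha-\frac nD\Big)F(m^n).
\]
The first term is a martingale. We apply Doob's inequality to it and Cauchy--Schwarz to the second term, and bound the maximum of the squared third term by a sum:
\begin{equation}\label{eq:noise}
\E\sup_{\alpha\le A}|N|^2\le\frac3{D^2}\sum_{\mu\le AD}\E\Big[4|X^\mu|^2+AD\,(\varepsilon^\mu)^2+|F(m^\mu)|^2\Big]\le\frac{C(1+\Delta_0^2)}D .
\end{equation}

\textbf{Thermodynamic limit:} Subtract the integral form of the ODE from Eq.~\eqref{eq:integral} and use Eq.~\eqref{eq:compare}. Almost surely, for all $\alpha\le A$,
\[
|m_D(\alpha)-\bar m(\alpha)|\le|m^0-\bar m_0|+\sup_{[0,A]}|N|+\int_0^\alpha\frac C{\sqrt s}\,|m_D(s)-\bar m(s)|\,ds .
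\]
As $s^{-1/2}$ is integrable, Gr\"onwall's inequality gives $\sup|m_D-\bar m|\le C(|m^0-\bar m_0|+\sup|N|)$. Squaring and using Eq.~\eqref{eq:noise} proves Eq.~\eqref{eq:bound}. Replacing $m_D$ by a second solution from $\bar m_0$, for which $N=0$, proves uniqueness. Finally, if $\bar U(0)>0$, then $\bar U\ge e^{-TA}\bar U(0)$ on $[0,A]$, and Eq.~\eqref{eq:angle} transfers the bound to $\epsilon_g=\varphi/\pi$. \qed

\section{Derivations for degenerate initial states}\label{app:degenerate}

\textbf{Instability of a frozen state:} Take the first protocol of Sec.~\ref{sec:protocols} with $T=1$, $\eta_1=0$ and $\eta_2=1$. Then $g_+=0$, $g_-=-1$ and $h=\varphi/\pi$, so the state $(1,1)$ is frozen. Since $\varphi\ge\sin\varphi=\sqrt{U/Q}$, on a small neighbourhood of this state in $\Omega$ we have
\[
\frac{dU}{d\alpha}=\frac\varphi\pi-\sqrt{\frac{2Q}\pi}\,\sin^2\varphi\ \ge\ \frac{\sqrt U}{2\pi}.
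\]
A solution with $\bar U(0)>0$ obeys $\bar U^{1/2}\ge\alpha/(4\pi)$ until it leaves the neighbourhood. It therefore leaves within a bounded time, however close to $(1,1)$ it starts. By Theorem~\ref{thm:main}, students whose initial states have $U>0$ and tend to $(1,1)$ slowly enough as $D\to\infty$ move a fixed distance in bounded time, with probability tending to one. Students started at $(1,1)$ do not move.

\textbf{Proof of Proposition~\ref{prop:zero}:} We first construct $\bar m$. At $\rho=0$ every sign pattern has positive probability, so $h>0$. Choose $\kappa\in(0,\frac12)$ such that $F_Q\ge\kappa$ whenever $|\rho|\le\kappa$ and $0<Q\le\kappa$. Consider the solution from $(0,q)$, where $0<q<\kappa/2$. While it stays in this region,
\[
\kappa\alpha\le\bar Q\le q+C\alpha,\qquad|\bar R|\le C\alpha,\qquad\text{and hence}\quad|\bar\rho|\le C\sqrt\alpha .
\]
It thus stays there up to a time $\alpha_0>0$ independent of $q$, with $\bar U\ge\kappa\alpha/2$ and uniformly bounded speed. By the Arzel\`a--Ascoli theorem, these solutions converge uniformly on $[0,\alpha_0]$ along a sequence $q\to0$. The limit lies in $\Omega$ for $\alpha>0$ and solves the integral equation by bounded convergence. Continue it beyond $\alpha_0$ by Theorem~\ref{thm:main}. By Eq.~\eqref{eq:barrier}, the resulting path satisfies $\alpha/C\le\bar U\le\bar Q\le C$ on $[0,A]$.

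Next, at $m=0$ set $\rho=0$ and $\varphi=\pi/2$, and define $F(0)$ by Eq.~\eqref{eq:form}. The identity $\langle X\rangle=F(m)$ can fail only during the first $\tau$ episodes, in which $\bw=0$. The observations of an episode are almost surely linearly independent, so $\tau$ is geometric with a parameter independent of $D$. Centring $X$ at its true mean in these episodes leaves an extra term of size at most $C\tau/D$ in $N$. Thus $\E\sup|N|^2\le C/D$ still holds.

The first inequality in Eq.~\eqref{eq:compare} also remains valid, including at $m=0$. Gr\"onwall's inequality now gives
\[
S_D\le e^{\Lambda}\sup_{[0,A]}|N|,\qquad
\Lambda=C\int_0^A\Big(\frac1{\sqrt\alpha}+\frac{|\rho_D(\alpha)|}\alpha\Big)d\alpha ,
\]
where $\rho_D(\alpha)$ is the value of $\rho$ at $m_D(\alpha)$.

The student $\bw^\mu$ lies in the span of the $\mu T$ observations it has seen. Let $\Pi$ be the orthogonal projection onto that span. Its law is rotation invariant and its rank is at most $\mu T$, so $\E|\Pi\hw^*|^2\le\mu T/D$. Since $|\rho|\le|\Pi\hw^*|$, we get $\E|\rho_D(\alpha)|\le\sqrt{T\alpha}$, and hence $\E\Lambda\le C$. It follows that $\sqrt D\,S_D$ is bounded in probability.

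Finally, Eq.~\eqref{eq:integral}, the bound $|F(m)|\le C(1+|m|)$ and Gr\"onwall's inequality give $S_D\le C+C\sup|N|$. Therefore $S_D\le\min(S_D,C)+C\sup|N|$, and both terms tend to zero in mean square. \qed

\begin{thebibliography}{99}

\bibitem{kinzel} W.~Kinzel and P.~Ruj\'an, Improving a network generalization ability by selecting examples, Europhys. Lett. \textbf{13}, 473 (1990).

\bibitem{saad} D.~Saad and S.~A.~Solla, Exact solution for on-line learning in multilayer neural networks, Phys. Rev. Lett. \textbf{74}, 4337 (1995).

\bibitem{biehl} M.~Biehl and H.~Schwarze, Learning by on-line gradient descent, J. Phys. A \textbf{28}, 643 (1995).

\bibitem{patel} N.~Patel, S.~Lee, S.~Sarao Mannelli, S.~Goldt, and A.~Saxe, RL perceptron: Generalization dynamics of policy learning in high dimensions, Phys. Rev. X \textbf{15}, 021051 (2025); arXiv:2306.10404.

\bibitem{pipelines} N.~Patel, J.~H.~Lee, B.~Confavreux, and A.~Saxe, An analytical model of compute-limited multistage training pipelines, arXiv:2611.13276 (2026).

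\bibitem{maoutsa} D.~Maoutsa, A dynamical systems theory of reward-modulated learning in linear recurrent networks, arXiv:2612.06281 (2026).

\bibitem{reents} G.~Reents and R.~Urbanczik, Self-averaging and on-line learning, Phys. Rev. Lett. \textbf{80}, 5445 (1998); arXiv:cond-mat/9805339.

\bibitem{goldt} S.~Goldt, M.~S.~Advani, A.~M.~Saxe, F.~Krzakala, and L.~Zdeborov\'a, Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup, NeurIPS (2019); arXiv:1906.08632.

\bibitem{veiga} R.~Veiga, L.~Stephan, B.~Loureiro, F.~Krzakala, and L.~Zdeborov\'a, Phase diagram of stochastic gradient descent in high-dimensional two-layer neural networks, NeurIPS (2022); arXiv:2202.00293.

\bibitem{arnaboldi} L.~Arnaboldi, L.~Stephan, F.~Krzakala, and B.~Loureiro, From high-dimensional \& mean-field dynamics to dimensionless ODEs: A unifying approach to SGD in two-layers networks, arXiv:2302.05882 (2023).

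\bibitem{benarous} G.~Ben Arous, R.~Gheissari, and A.~Jagannath, High-dimensional limit theorems for SGD: Effective dynamics and critical scaling, arXiv:2206.04030 (2022).

\bibitem{kurtz} T.~G.~Kurtz, Solutions of ordinary differential equations as limits of pure jump Markov processes, J. Appl. Probab. \textbf{7}, 49 (1970).

\bibitem{darling} R.~W.~R.~Darling and J.~R.~Norris, Differential equation approximations for Markov chains, Probab. Surv. \textbf{5}, 37 (2008); arXiv:0710.3269.

\bibitem{warnke} L.~Warnke, On Wormald's differential equation method, arXiv:1905.08928 (2019).

\end{thebibliography}

\end{document}
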